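# Continuous Conditional Generative Adversarial Networks at Equilibrium: Binned Generators and Sharp Label Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what a *continuous conditional generative adversarial network* (CcGAN) learns from a finite training set. CcGAN is designed to fill in missing labels by pooling the images in a vicinity of width $\kappa$. We ask two questions about its equilibria when the networks are unrestricted: (Q1) does the generator actually pool neighboring labels, and (Q2) how far is the label of a generated image from the requested label? Our answers are as follows. (S1) Under the *soft vicinal discriminator loss* (SVDL), pooling never occurs. For every training set and every $\kappa$, every equilibrium cuts the label range into finitely many bins and outputs, on each bin, the images of a single training label. (S2) For $N$ uniform random labels and $\log N/N\le\kappa\le1$, the root mean squared label error of these equilibria has exact order $\kappa^{3/4}N^{-1/4}$. Under the *hard vicinal discriminator loss* (HVDL), the order is $\kappa$. As a consequence, the *Sliding Fréchet Inception Distance* (SFID) of SVDL equilibria tends to zero although they generate only one image per label.

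## 1 Introduction

CcGAN, introduced by Ding et al. [1], generates images conditional on a scalar regression label. Most labels have few training images or none, so its discriminator receives real images from a vicinity of each target label. The intended target is the *vicinal estimate*, a weighted mixture of these images. However, the training algorithms of [1] also draw the fake images from a vicinity, while the generator is scored at the target label alone. The resulting game is not zero-sum, which raises two questions:

**(Q1)** At a label absent from the training set, does an equilibrium generator mix the images of neighboring labels?

**(Q2)** How label consistent is it? The vicinal estimate has label error of order $\kappa$, while copying the nearest of $N$ training images has error of order $1/N$.

The existing theory of vicinal training does not address these questions. The bounds in [1] concern the discriminator for a fixed generator. Later analyses [2], [3] bound the bias and variance of the vicinal target. The closest results are for class-conditional GANs with noisy labels [5], [6], where passing fake labels through the same invertible channel as real labels recovers the clean distribution. That argument, like the one in [4], needs a generator that matches the real distribution exactly. Here the real labels are atomic and the fake labels are continuous, so an exact match is generally impossible. Equilibria of kernel-based GANs are studied in [7], [8], but those kernels act on images rather than labels. We know of no earlier description of CcGAN's finite-sample equilibria.

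The contributions of this paper are the following:

- In Section 2, we prove that equilibria exist and that every SVDL equilibrium is a binned generator.
- In Section 3, we find the exact order of the label error under SVDL and HVDL. We also show that, on a balanced grid, the optimum of the baseline cGAN ($K$ classes) of [1] is an SVDL equilibrium for every $\kappa$.
- In Section 4, we show that Intra-FID detects the resulting loss of diversity and SFID does not.

Several ideas are borrowed. The existence proof is the standard one for nonatomic games [9]. Deriving discreteness from the analyticity of a Gaussian convolution is familiar from [11]. Lemma 3 follows the pattern of Céa's lemma [12]. The lower bound for SVDL was suggested by the splitting of barycentric transport into a contraction and a martingale [13].

## 2 From Vicinal Losses to Equilibria

### 2.1 The CcGAN Game on a Finite Training Set

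Let $\boldsymbol x_1,\dots,\boldsymbol x_N$ be distinct images with labels $y_1,\dots,y_N\in[0,1]$. Labels may repeat. The vicinal weight is

$$w(u)=\mathbb 1_{\{|u|\le\kappa\}}\quad\text{(HVDL)},\qquad w(u)=e^{-u^2/\kappa^2}\quad\text{(SVDL)}.$$

Thus $\nu=1/\kappa^2$ in the notation of [1]. For HVDL we assume that the intervals $[y_i-\kappa,y_i+\kappa]$ cover $[0,1]$, since otherwise the vicinal estimate is undefined.

A generator $G$ assigns an image distribution $G_t$ to each label $t\in[0,1]$. In Algorithms 2 and 3 of [1], a fake image is generated at a label drawn uniformly around the target $t$ and is then shown to $D$ with label $t$. With this sampling, Eqs. (11)–(13) of [1] take the form

$$\begin{aligned}
\mathcal L_D(D,G)=&-\int_0^1\alpha(t)\sum_i w(t-y_i)\log D(\boldsymbol x_i,t)\,dt\\
&-\int_0^1\beta(t)\int_0^1 w(t-y)\,\mathbb E_{\boldsymbol x\sim G_y}\log(1-D(\boldsymbol x,t))\,dy\,dt,\\
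\mathcal L_G(D,G)=&-\int_0^1\gamma(t)\,\mathbb E_{\boldsymbol x\sim G_t}\log D(\boldsymbol x,t)\,dt.
\end{aligned}$$

The functions $\alpha,\beta,\gamma$ collect the kernel density estimates and the normalizing constants. We only need them to be bounded away from $0$ and $\infty$.

**Remark 1 (Scope).** The model makes three idealizations. The maps $G$ and $D$ are arbitrary measurable maps, all labels are confined to $[0,1]$, and the soft weight is used as defined in [1], without the $10^{-3}$ cutoff of its implementation. Only the vanilla loss is treated.

Write $q_i(t)=G_t(\{\boldsymbol x_i\})$, extended by zero outside $[0,1]$, and define

$$r_i(t)=\frac{N\int w(t-y)q_i(y)\,dy}{w(t-y_i)},\qquad \underline r(t)=\min_i r_i(t),\tag{1}$$

with $r_i(t)=\infty$ if $w(t-y_i)=0$. Pointwise minimization, as in [4], gives the optimal discriminator

$$D_G(\boldsymbol x_i,t)=\Big(1+\frac{\beta(t)}{N\alpha(t)}\,r_i(t)\Big)^{-1},\qquad D_G=0\ \text{ off the training images}.$$

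**Definition 1.** A generator $G$ is an *equilibrium* if it minimizes $G'\mapsto\mathcal L_G(D_G,G')$. An *allocation* is a measurable family $q_i\ge0$ on $[0,1]$ with $\sum_iq_i=1$ and with $q_i(t)=0$ whenever $w(t-y_i)=0$.

**Lemma 1.** *A generator is an equilibrium if and only if, up to a null set of labels, $(q_i)$ is an allocation and*

$$q_i(t)>0\ \Longrightarrow\ r_i(t)=\underline r(t).\tag{2}$$

*Equilibria exist under both HVDL and SVDL.*

In particular, the equilibria do not depend on the label noise level $\sigma$ of [1].

### 2.2 Solution to (Q1): Binned Generators

**Theorem 1 (Structure of $G$ trained with SVDL).** *Fix any training set and any $\kappa>0$, and let $G$ be an SVDL equilibrium. Then $[0,1]$ splits into finitely many intervals, each associated with one training label. For almost every $t$ in an interval, $G_t$ is uniform on the training images with the associated label. Every training label has at least one interval.*

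**Remark 2.** If there are two or more distinct labels, every equilibrium is discontinuous in the label, so none satisfies the smoothness assumption (A3) of [1]. The cause is the vicinity on the fake side. If fake images were generated at the target label itself, $r_i(t)$ would be proportional to $q_i(t)/w(t-y_i)$, and (2) would force $G$ to be the vicinal estimate.

## 3 Label Errors of $G$ Trained With HVDL and SVDL

We now turn to (Q2). The Label Score and the mean squared label error of an allocation are

$$\mathrm{LS}=\int_0^1\sum_iq_i(t)\,|t-y_i|\,dt,\qquad \mathrm{MSE}=\int_0^1\sum_iq_i(t)\,(t-y_i)^2\,dt.$$

We consider two kinds of training labels:

**(B1)** The $y_i$ are i.i.d. uniform on $[0,1]$, and $\kappa$ is deterministic with $\log N/N\le\kappa\le1$.

**(B2)** The distinct labels are $(k-\frac12)/K$ for $k=1,\dots,K$, and each carries $N/K$ images.

The *displacement measure* of image $i$ is $\mu_i(du)=N\kappa\,q_i(y_i+\kappa u)\,du$. For a finite positive measure $\mu$ with compact support, let

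$$m=\int d\mu,\qquad d=\int u\,d\mu,\qquad v=\int u^2d\mu,\qquad e(\mu)^2=(m-1)^2+d^2+v^2,$$

$$R_\mu(s)=\int e^{2su-u^2}\mu(du).$$

We write $m_i,d_i,v_i,R_i$ when $\mu=\mu_i$. Then $\mathrm{MSE}=\kappa^2N^{-1}\sum_iv_i$, and under SVDL we have $r_i(y_i+\kappa s)=R_i(s)$. Below, $c$ and $C$ denote positive absolute constants that may change from line to line. They are not optimized.

The symmetric part of the kernel $e^{2su-u^2}$ is not positive semidefinite. The first lemma shows that it is nevertheless coercive on the measures that arise here. The second compares an equilibrium with any other allocation of bounded displacement.

**Lemma 2.** *Every finite positive measure $\mu$ with compact support satisfies*

$$\int(R_\mu-1)\,d(\mu-\delta_0)\ge \frac{e(\mu)^2}{64}.$$

**Lemma 3.** *Under SVDL, let $q$ and $q^*$ be allocations, with every $\mu_i^*$ supported in $[-S,S]$. Put $\eta=\int_0^1\sum_iq_i(r_i-\underline r)\,dt$, which is zero when $q$ is an equilibrium. Then*

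$$\frac1N\sum_ie(\mu_i)^2\le C_S\Big(\frac1N\sum_ie(\mu_i^*)^2+\eta\Big),$$

*where $C_S$ depends only on $S$.*

**Theorem 2 (Label error of $G$ trained with SVDL).** *Under (B1), for all $N$ larger than an absolute constant,*

$$c\,\frac{\kappa^{3/2}}{\sqrt N}\ \le\ \mathbb E\inf_G\mathrm{MSE}(G)\ \le\ \mathbb E\sup_G\mathrm{MSE}(G)\ \le\ C\,\frac{\kappa^{3/2}}{\sqrt N},$$

*where $G$ ranges over all SVDL equilibria.*

The proof bounds the infimum and supremum by explicit random variables, so the expectations may be read as inner and outer expectations.

**Theorem 3 (SVDL on a grid).** *Under (B2), the generator that samples uniformly from the images of the nearest training label is an SVDL equilibrium for every $\kappa>0$. If $\kappa\ge1/K$, every SVDL equilibrium satisfies $1/(12K^2)\le\mathrm{MSE}\le C/K^2$.*

**Theorem 4 (Label error of $G$ trained with HVDL).** *Assume (B1) and $\kappa\le1/6$. With probability tending to one as $N\to\infty$, the hard vicinities cover $[0,1]$ and every HVDL equilibrium satisfies*

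$$c\kappa\le\mathrm{LS}\le\sqrt{\mathrm{MSE}}\le\kappa.$$

All proofs are in the Supplementary Material.

**Remark 3 (Illustration of Theorems 2 to 4).** Let $\rho=N\kappa$, which is the order of the number of images in a vicinity. SVDL improves on the label error of both the vicinal estimate and HVDL by a factor of order $\rho^{1/4}$. On a grid, widening the soft vicinity costs at most a constant factor, so the error in Theorem 2 comes from the irregular spacing of the labels.

The exponent has the following informal explanation. Across one vicinity, the label density fluctuates by about $\rho^{-1/2}$. Shifting each image by $\kappa\rho^{-1/2}$ would absorb this fluctuation. At equilibrium, however, the shift $d_i$ is tied to the slope of $\underline r$. A minimum of smooth functions bends upward only as fast as its pieces do, and their curvature is about $v_i$. Hence the *squared* displacement must be of order $\kappa^2\rho^{-1/2}$.

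## 4 Evaluation in Terms of Intra-FID and SFID

Suppose that the image-label pairs are i.i.d., that the images are almost surely distinct, and that FID is computed from a bounded feature map. Let $\Sigma_r(y)$ be the covariance of the real features at label $y$. We evaluate both metrics against the true distribution, with Intra-FID averaged over $y\in[0,1]$.

**Corollary 1.** *Under (B1), let $G^N$ be any SVDL equilibria. For any fixed positive SFID radius and any fixed finite set of centers in $[0,1]$,*

$$\mathrm{SFID}(G^N)\to0\ \text{ in probability},\qquad\text{while}\qquad \text{Intra-FID}(G^N)\ge\int_0^1\operatorname{tr}\Sigma_r(y)\,dy\ \text{ a.s.}$$

The first statement holds even when $\kappa$ is held constant, so the soft vicinity leaves no limiting bias in window averages. The second holds because each $G^N_t$ is a single image.

## 5 Conclusion

We have described the equilibria of CcGAN on a finite training set. Under SVDL they are binned generators, and their root mean squared label error on uniform random labels has order $\kappa^{3/4}N^{-1/4}$. Under HVDL the order is $\kappa$. The smooth interpolation observed with SVDL in [1] must therefore come from something outside the idealized game, such as limited network capacity or the optimization. We have not settled the uniqueness of equilibria, the convergence of training, the rate for imbalanced labels, or the exact order of LS under SVDL, for which we have only $\mathrm{LS}\le\sqrt{\mathrm{MSE}}$.

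# Supplementary Material

## S.1 Notations

Except in Section S.6, labels are measured in units of $\kappa$. The label range becomes $[0,L]$ with $L=1/\kappa$, and $\rho=N/L$. The weight is $w(u)=e^{-u^2}$ or $\mathbb 1_{\{|u|\le1\}}$, and $\mu_i(du)=\rho\,q_i(y_i+u)\,du$. For bounded functions $f_i$,

$$\int_0^L\sum_iq_i(t)f_i(t)\,dt=\frac1\rho\sum_i\int f_i(y_i+s)\,\mu_i(ds).\tag{S.1}$$

We repeatedly use Taylor's formula in the form

$$\Big|\int f\,d\mu-m f(0)-d f'(0)\Big|\le\frac v2\sup|f''|,\tag{S.2}$$

where the supremum is over the convex hull of $\{0\}\cup\operatorname{supp}\mu$.

## S.2 Proofs of the Lemmas

**Proof of Lemma 1.** With $D_G$ fixed, the minimum of $\mathcal L_G$ is finite. A generator attains it exactly when, for almost every $t$, it is concentrated on the maximizers of $D_G(\cdot,t)$. These are the training images that minimize $r_i(t)$, which gives (2).

The allocations form a nonempty, convex, weakly compact subset of $L^2([0,L];\mathbb R^N)$. The map sending $q$ to the functions $r_i$, each restricted to $\{w(\cdot-y_i)>0\}$, is a compact linear operator. Hence

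$$q\mapsto\operatorname*{arg\,min}_{q'}\sum_i\int r_i\,q_i'\,dt$$

has a weakly closed graph and nonempty convex values. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point [10]. A fixed point satisfies (2). ∎

**Proof of Lemma 2.** Put $A=e^{-s^2}$, $B=e^{-u^2}$, $z=2su$ and $h(z)=e^z-1-z\ge0$. Since $R_{\delta_0}=1$, symmetrization gives

$$\mathcal E:=\int(R_\mu-1)\,d(\mu-\delta_0)=\iint\frac{A+B}2\,e^z\,d(\mu-\delta_0)^{\otimes2}.$$

With $\psi(u)=(1+e^{-u^2})/2$, we split the kernel as

$$\frac{A+B}2e^z=\psi(s)\psi(u)(1+2su)+M(s,u),$$

$$M=\frac{A+B}2h(z)-\frac{(1-A)(1-B)}4(1+z).$$

The function $M$ vanishes when $su=0$. Therefore

$$\mathcal E=\Big(\int\psi\,d\mu-1\Big)^2+2\Big(\int u\psi\,d\mu\Big)^2+\iint M\,d\mu\,d\mu.\tag{S.3}$$

We claim that

$$M\ge\tfrac18e^{-|z|/2}h(z).\tag{S.4}$$

By symmetry assume $|s|\le|u|$. Then $s^2\le|z|/2\le u^2$, and so $A\ge e^{-|z|/2}$. If $z\le-1$, the claim is immediate.

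Suppose $z>-1$. The function $(e^x-1)/x$ is increasing and $(1-e^{-x})/x$ is decreasing, so

$$(1-A)(1-B)=A(e^{s^2}-1)(1-e^{-u^2})\le2A\big(\cosh(z/2)-1\big).$$

Moreover,

$$(1+z)\big(\cosh(z/2)-1\big)\le\tfrac34h(z).$$

For $z\ge0$ this follows from the power series. The coefficients of $z^{2k}$ and $z^{2k+1}$ on the left are $4^{-k}$ and $(2k+1)4^{-k}$ times those of $h$, for $k\ge1$. For $-1<z<0$, the left side is at most $z^2/7$, while $h(z)\ge z^2/3$. Thus $M\ge(\frac12-\frac38)Ah(z)$, which proves (S.4).

For $z\ge0$ we have

$$h(z)=z^2\int_0^1(1-\theta)e^{\theta z}d\theta\ge z^2e^{z/2}/8.$$

So $M\ge0$ everywhere, and $M\ge s^2u^2/16$ when $s$ and $u$ have the same sign. Splitting $v=v_++v_-$ by the sign of $u$ gives

$$\iint M\,d\mu\,d\mu\ge(v_+^2+v_-^2)/16\ge v^2/32.$$

Finally, $|\psi-1|\le u^2/2$ and $|u\psi-u|\le u^2/2$. By (S.3),

$$e(\mu)^2\le2\Big(\int\psi\,d\mu-1\Big)^2+2\Big(\int u\psi\,d\mu\Big)^2+2v^2\le64\,\mathcal E.\qquad∎$$

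**Proof of Lemma 3.** Both allocations sum to one, and $\sum_iq_i^*r_i\ge\underline r$. Hence (S.1) gives

$$\frac1N\sum_i\int(R_i-1)\,d(\mu_i-\mu_i^*)\le\eta.$$

By Lemma 2,

$$\frac1{64N}\sum_ie(\mu_i)^2\le\eta+\frac1N\sum_i\int(R_i-1)\,d(\mu_i^*-\delta_0).\tag{S.5}$$

For $j=0,1,2$ and $|s|\le S$, the function $u\mapsto(2u)^je^{2su-u^2}$ has $C^2(\mathbb R)$ norm at most $C_S$. So (S.2) gives $\|R_i-1\|_{C^2[-S,S]}\le C_S\,e(\mu_i)$. Applying (S.2) again, now to $R_i-1$ and $\mu_i^*$, bounds the $i$-th integral in (S.5) by $C_S\,e(\mu_i)e(\mu_i^*)$. Young's inequality completes the proof. ∎

## S.3 Structure of $G$ Trained With SVDL

**Proof of Theorem 1.**

*1) Every image is used.* If some $q_i$ vanished almost everywhere, then $\underline r\equiv0$. Any image $j$ that is used has $r_j>0$ everywhere, contradicting (2).

*2) Images with the same label are used equally.* Let $y_i=y_j$. By (2), $w*q_i\le w*q_j$ wherever $q_i>0$, and conversely. Hence

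$$\int(q_i-q_j)\;w*(q_i-q_j)\,dt\le0.$$

The Fourier transform of $w$ is positive, so $q_i=q_j$ almost everywhere.

*3) There are finitely many bins.* Each $r_i$ is entire. Group the indices into classes with identical $r_i$. Functions from different classes agree at only finitely many points of $[0,L]$. So $[0,L]$ splits into finitely many intervals, in the interior of each of which exactly one class attains $\underline r$. For each class $\mathcal C$, we get $\sum_{i\in\mathcal C}q_i=\mathbb 1_F$ almost everywhere, where $F$ is a finite union of intervals.

*4) Each class has only one label.* Write

$$r_i(t)=\rho\int\zeta_i(u)e^{2tu}du,\qquad\zeta_i(u)=q_i(y_i+u)\,e^{-u^2-2uy_i}.$$

By uniqueness of the Laplace transform, all $\zeta_i$ with $i\in\mathcal C$ equal one function $\zeta$. It is supported in $[-L,L]$, and it is nonzero by step 1. Let $\lambda_1<\dots<\lambda_p$ be the distinct labels in $\mathcal C$. Since $q_i(y)=\zeta(y-y_i)e^{y^2-y_i^2}$, there are constants $b_k>0$ with

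$$\sum_{k=1}^pb_k\,\zeta(y-\lambda_k)=g(y):=e^{-y^2}\mathbb 1_F(y)\quad\text{for a.e. }y\in\mathbb R.$$

Suppose $p\ge2$. Solving for the first term gives

$$b_1\zeta(u)=g(u+\lambda_1)-\sum_{k>1}b_k\,\zeta\big(u-(\lambda_k-\lambda_1)\big).$$

Substitute this identity into itself repeatedly. Each substitution moves the argument of $\zeta$ left by at least $\lambda_2-\lambda_1$, so the process terminates for $u\in[-L,L]$. It expresses $\zeta(u)$ as a finite linear combination of functions $g(u+\theta)$ with $\theta\le\lambda_1$. Solving for the last term instead gives a finite combination with $\theta\ge\lambda_p$.

Cut $[-L,L]$ into finitely many intervals on which all the indicators $\mathbb 1_F(u+\theta)$ involved are constant. Distinct translates of $e^{-u^2}$ are linearly independent on every interval, and the two expressions use disjoint sets of translates. Both must therefore vanish, which contradicts $\zeta\neq0$.

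Thus $p=1$, and steps 1 to 3 give the theorem. ∎

## S.4 Label Error of $G$ Trained With SVDL

### S.4.1 The Upper Bound in Theorem 2

Split $[0,L]$ into $\max(1,\lfloor L/24\rfloor)$ equal blocks. Their length $\ell$ lies in $[1,48]$. Let $\Omega$ be the event that every block contains at least $\rho\ell/2$ labels. With one block, $\Omega$ is certain. Otherwise $\ell\ge24$, and the Chernoff bound with $\rho\ge\log N$ gives

$$\Pr(\Omega^c)\le Ne^{-\rho\ell/8}\le N^{-2}.$$

On $\Omega$, define $q^*$ as follows. Cut a block containing $n$ labels into $n$ equal intervals, and assign the $j$-th interval to the $j$-th smallest label. Let $\Delta_i\le48$ be the largest distance from $y_i$ to a point of its interval. Then

$$m_i^*=\rho\ell/n\le2,\qquad |d_i^*|\le2\Delta_i,\qquad v_i^*\le96\Delta_i.$$

Given the block counts, the $j$-th order statistic has its mean in the $j$-th interval and has variance at most $\ell^2/n$. So the sum of $\Delta_i^2$ over a block has conditional mean at most $4\ell^2$. On $\Omega$ we also have

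$$\sum_{i\text{ in the block}}(m_i^*-1)^2=\frac{(n-\rho\ell)^2}n\le\frac{2(n-\rho\ell)^2}{\rho\ell},$$

and the right side has mean at most $2$. There are at most $L$ blocks. Therefore $Z:=\mathbb 1_\Omega N^{-1}\sum_ie(\mu_i^*)^2$ has mean at most $CL/N$. By Lemma 3, every equilibrium satisfies

$$\frac1N\sum_ie(\mu_i)^2\le CZ\ \text{ on }\Omega,\qquad\mathbb EZ\le C/\rho.\tag{S.6}$$

By Cauchy–Schwarz, $\mathrm{MSE}\le C\kappa^2\sqrt Z+\mathbb 1_{\Omega^c}$. Taking expectations proves the upper bound, because

$$\kappa^2\rho^{-1/2}=\kappa^{3/2}N^{-1/2}\ge N^{-2}.\qquad∎$$

### S.4.2 The Lower Bound in Theorem 2

In steps 1 and 2, we work on $\Omega$ and fix any equilibrium.

*1) Pointwise estimates.* By (1),

$$\underline r(t)\sum_iw(t-y_i)\le\rho\int w=\rho\sqrt\pi.$$

The block containing $t$ contributes at least $c\rho$ to the sum, so $\underline r\le C$. By (2) and continuity, $R_i\le C$ on $\operatorname{supp}\mu_i$. If a point $s$ of this support lies in $[k,k+1]$, then

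$$R_i(s)\ge e^{s^2-1}\mu_i([k,k+1]).$$

Summing over $k\in\mathbb Z$ gives $m_i,v_i\le C$, and hence $d_i^2\le m_iv_i\le Cv_i$.

We claim that, for $s\in\operatorname{supp}\mu_i$,

$$|R_i(s)-m_i|+|R_i'(s)-2d_i|+|R_i''(s)|\le C(s^2+v_i).\tag{S.7}$$

For $|s|\le1$, this follows from (S.2) and $2|sd_i|\le s^2+Cv_i$. For $|s|>1$, note that $e^{2su-u^2}\le1$ when $|u|\ge2|s|$. Thus, for $j=0,1,2$,

$$|R_i^{(j)}(s)|\le|4s|^jR_i(s)+\int|2u|^jd\mu_i\le Cs^2,$$

which proves (S.7).

*2) A one-sided inequality.* Fix a smooth nonzero function $\chi_0\ge0$ with compact support in $(0,1)$. Put $\chi_b=\chi_0(\cdot-b)$ for $b=0,\dots,\lfloor L\rfloor-1$, and let $\chi$ be the sum of any subset of these bumps. Solve

$$\Phi-\tfrac12\Phi''=\chi,\qquad\Phi'(0)=\Phi'(L)=0,$$

and set $\phi=\Phi''=2(\Phi-\chi)$. The maximum principle gives $0\le\Phi\le\max\chi_0$. Then $\Phi''$ is bounded, and so is $\Phi'$ by interpolation on unit intervals. Differentiating $\phi=2(\Phi-\chi)$ gives $\|\phi\|_{C^3}\le C$.

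By Theorem 1, $\underline r$ equals a single $r_i$ on each bin. Since $\underline r$ is a minimum of smooth functions, its derivative can only jump downward between bins. Integration by parts, followed by (S.1) and (S.7), gives

$$\begin{aligned}
\int_0^L\big[(\underline r-1)\phi+\tfrac12\underline r'\phi'\big]dt&=-\int_0^L\underline r'\chi'\,dt\\
&\le\frac1\rho\sum_i\int R_i''(s)\,\chi(y_i+s)\,\mu_i(ds)\le\frac C\rho\sum_iv_i.
\end{aligned}\tag{S.8}$$

Let $\epsilon_i=v_i+(m_i-1)^2$. By (S.7), (S.2) and $d_i^2\le Cv_i$,

$$\begin{aligned}
&\int\big[(R_i(s)-1)\phi(y_i+s)+\tfrac12R_i'(s)\phi'(y_i+s)\big]\mu_i(ds)\\
&\qquad=(m_i-1)\int\phi(y_i+s)\,\mu_i(ds)+d_i\int\phi'(y_i+s)\,\mu_i(ds)+O(v_i)\\
&\qquad=(m_i-1)\phi(y_i)+d_i\phi'(y_i)+O(\epsilon_i)\\
&\qquad=\int\phi(y_i+s)\,\mu_i(ds)-\phi(y_i)+O(\epsilon_i).
\end{aligned}$$

Sum over $i$ and divide by $\rho$. By (S.1), the first expression becomes the left side of (S.8). The last integral becomes $\int_0^L\phi=\Phi'(L)-\Phi'(0)=0$. Therefore

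$$-\frac1\rho\sum_i\phi(y_i)\le\frac C\rho\sum_i\epsilon_i.\tag{S.9}$$

*3) Choice of the bumps.* Let $\phi_b$ correspond to the single bump $\chi_b$, and put $X_b=-\rho^{-1}\sum_i\phi_b(y_i)$. Inequality (S.9) holds for all subsets at once, so we may choose the subset $\{b:X_b>0\}$. By linearity and (S.6), every equilibrium satisfies

$$\frac{\mathbb 1_\Omega}L\sum_bX_b^+\le C\Big(\frac{\mathrm{MSE}}{\kappa^2}+Z\Big).\tag{S.10}$$

We have $\int\phi_b=0$ and $\|\phi_b\|_\infty\le C$. Also $\|\phi_b\|_1\le C$, because $\Phi_b\ge0$ and $\int\Phi_b=\int\chi_b$. Pairing the identity $\chi_b''=\phi_b-\frac12\phi_b''$ with $\chi_b''$ gives

$$\|\chi_0''\|_2^2=\int\phi_b\big(\chi_b''-\tfrac12\chi_b''''\big)\le C\|\phi_b\|_2.$$

Hence $X_b$ is a sum of i.i.d. centered variables with

$$\mathbb EX_b^2=\|\phi_b\|_2^2/\rho\in[c/\rho,\,C/\rho],\qquad\mathbb EX_b^4\le C/\rho^2.$$

By Hölder's inequality,

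$$\mathbb EX_b^+=\tfrac12\mathbb E|X_b|\ge\frac{(\mathbb EX_b^2)^{3/2}}{2(\mathbb EX_b^4)^{1/2}}\ge c\rho^{-1/2}.$$

By Cauchy–Schwarz, restricting to $\Omega$ loses at most $CN^{-1}\rho^{-1/2}$. Taking expectations in (S.10) now yields

$$\mathbb E\inf_G\mathrm{MSE}(G)\ge\kappa^2\big(c\rho^{-1/2}-C\rho^{-1}\big).$$

Since $\rho\ge\log N$, the first term dominates for large $N$. ∎

### S.4.3 Proof of Theorem 3

Let $a=L/K$ be the grid spacing. For the nearest-label allocation, every $\mu_i^*$ is the uniform probability measure on $[-a/2,a/2]$. The function $R_{\mu_i^*}$ is even, convex and independent of $i$. So the nearest label minimizes $r_i(t)$, and (2) holds.

If $\kappa\ge1/K$, then $a\le1$. Since $e(\mu_i^*)=a^2/12$, Lemma 3 and Cauchy–Schwarz give $\mathrm{MSE}\le C\kappa^2a^2=C/K^2$ for every equilibrium. No allocation has smaller MSE than the nearest-label one, whose MSE is $1/(12K^2)$. ∎

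## S.5 Label Error of $G$ Trained With HVDL

**Proof of Theorem 4.** The vicinities fail to cover $[0,L]$ only if an interior gap exceeds $2$ or an end gap exceeds $1$. This has probability at most $Ne^{-2\rho}+2e^{-\rho}\le3/N$. The upper bounds hold because every $\mu_i$ is supported in $[-1,1]$.

For the lower bound, put $a_i=\int|u|\,d\mu_i$ and $m_i'=\mu_i([-\frac12,\frac12])$. Then $m_i'\ge m_i-2a_i$. For $|s|\le1$ we have $r_i(y_i+s)=\mu_i([s-1,s+1])$, so

$$r_i(y_i+s)\le m_i\ \text{ for }|s|\le1,\qquad r_i(y_i+s)\ge m_i'\ \text{ for }|s|\le\tfrac12.\tag{S.11}$$

Take $\lfloor L/6\rfloor$ disjoint windows of length $6$. Consider one of them, translated to $W=[0,6]$. Call a label *isolated* if no other label is within $1/\rho$ of it. Call $W$ *regular* if both conditions below hold:

- Each of the eight half-unit intervals partitioning $[1,5]$ contains between $0.49\rho$ and $0.51\rho$ labels.
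- The interval $[2.5,3.5]$ contains at least $\rho/10$ isolated labels.

The number of these isolated labels has mean $\rho(1-2/N)^{N-1}\sim e^{-2}\rho$. Resampling one label changes it by a bounded amount, and only if the old or new position lies in $W$. Its variance is therefore $O(\rho)$ by the Efron–Stein inequality. Chebyshev's inequality shows that $W$ is regular with probability $1-O(1/\rho)$. By Markov's inequality, at least half of the windows are regular with probability tending to one.

Since $\mathrm{LS}=\kappa N^{-1}\sum_ia_i$, it suffices to show that

$$\varepsilon:=\frac1\rho\sum_{y_i\in W}a_i\ge c$$

for every regular $W$ and every equilibrium. Suppose that $\varepsilon$ is smaller than a sufficiently small absolute constant. We measure sets of pairs $(t,i)$ by $q_i(t)\,dt$.

*1) The masses are close to one.* Let $J$ be one of the eight intervals, and let $y_i,y_j\in J$. If $m_i'>0$, then $r_i(t)=\underline r(t)$ for some $t$ within $\frac12$ of $y_i$. This $t$ is within $1$ of $y_j$, so (S.11) gives $m_i'\le m_j$. With $m_J=\min_{y_j\in J}m_j$, we obtain

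$$m_J\le m_i\le m_J+2a_i.$$

A pair $(t,i)$ with exactly one of $t,y_i$ in $J$ has $y_i\in W$. For such a pair, either $t$ is within $\sqrt\varepsilon$ of an endpoint of $J$, or $|t-y_i|>\sqrt\varepsilon$. Hence

$$\Big|\frac1\rho\sum_{y_i\in J}m_i-\frac12\Big|\le5\sqrt\varepsilon.$$

By regularity, $m_J\in[0.97,1.03]$. Thus

$$0.97\le m_i\le1.03+2a_i\quad\text{whenever }y_i\in[1,5].\tag{S.12}$$

*2) The set $U=\{t\in[1.5,4.5]:\underline r(t)\le0.8\}$ is small.* Consider the pairs $(t,i)$ with $t\in U$. Those with $|t-y_i|>\frac12$ have measure at most $2\varepsilon$. For almost all the others, $y_i\in[1,5]$ and $m_i'\le0.8$, by (2) and (S.11). Then (S.12) gives $2a_i\ge m_i-0.8\ge m_i/6$, so these pairs have measure at most $12\varepsilon$. Hence $|U|\le14\varepsilon$.

*3) The set $U$ is large.* At least $\rho/20$ isolated labels in $[2.5,3.5]$ have $a_i\le0.03$, and hence $m_i\le1.09$. For each of them, one of $\mu_i([0,1])$ and $\mu_i([-1,0])$ is at most $0.545$. The density of $\mu_i$ is at most $\rho$. So in the first case,

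$$r_i(t)\le0.545+0.25<0.8\quad\text{for }t\in\big[y_i+1-\tfrac1{4\rho},\,y_i+1\big].$$

In the second case the same bound holds on the mirror interval. Intervals of the same type are disjoint, by isolation. Therefore

$$|U|\ge\frac12\cdot\frac\rho{20}\cdot\frac1{4\rho}=\frac1{160}.$$

This contradicts step 2 when $\varepsilon$ is small. ∎

## S.6 Intra-FID and SFID

**Proof of Corollary 1.** We return to the original label units. The labels are almost surely distinct, so by Theorem 1, $G_t^N$ is a point mass for almost every $t$. The FID between a point mass and the real distribution at $t$ is at least $\operatorname{tr}\Sigma_r(t)$. This proves the bound on Intra-FID.

Let $I$ be an SFID interval, and let $f$ be a function of the image with $|f|\le1$. For $\delta>0$, first replace $\mathbb 1_I(t)$ by $\mathbb 1_I(y_i)$, and then replace $m_i=N\int q_i$ by $1$. This gives

$$\Big|\int_I\sum_iq_i(t)f(\boldsymbol x_i)\,dt-\frac1N\sum_{y_i\in I}f(\boldsymbol x_i)\Big|\le4\delta+\frac{\mathrm{MSE}}{\delta^2}+\frac1N\sum_i|m_i-1|.$$

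The last two terms tend to zero in probability, uniformly over equilibria, by Theorem 2 and (S.6). Since $\delta$ is arbitrary, the law of large numbers shows that the mean and covariance of the fake features on $I$ converge to the real ones. FID is continuous in these quantities, and there are finitely many intervals. Hence $\mathrm{SFID}(G^N)\to0$ in probability. ∎
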